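# A rotation test for the weak convergence of forward–backward schemes in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study explicit schemes with constant coefficients that are assembled from forward steps, proximal steps and affine combinations, with any number of stages and with exponentially fading memory. They are applied to solvable mixed variational inequalities governed by an everywhere defined monotone Lipschitz mapping. Suppose that the proximal part of a scheme is dissipative and that its weights are positive. We prove that the scheme converges weakly on all such problems, for all sufficiently small steps, if and only if it damps slow rotations of the plane. The damping may be of any order $2q$. The residual of the last iterate is then $O(n^{-1/(2q)})$, and this exponent is exact. The theorem gives sharp parameter ranges for the golden ratio algorithm and for Hao's hybrid projection algorithm with one mapping in both steps. It also gives the convergence of projected Runge–Kutta and Adams–Bashforth methods of orders three and four.

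**Keywords:** variational inequality; monotone mapping; forward–backward scheme; Runge–Kutta method; weak convergence

## 1 Introduction

Many equilibrium and saddle point problems ask for a point $p$ of a real Hilbert space $H$ such that

$$g(x)-g(p)+\langle Ap,x-p\rangle\ge 0,\quad \forall x\in H, \tag{1.1}$$

where $g$ is convex and $A$ is monotone. If $g$ is the indicator function of a closed convex set $C$, this is the classical variational inequality. Hybrid algorithms for (1.1) chain several forward–backward steps $\operatorname{prox}_{rg}(I-rA)$ and average the results. Their analysis usually assumes that $A$ is inverse-strongly monotone, so that each step is nonexpansive. Hao [1] proved a weak convergence theorem of this type and asked, in Remark 3.2 of that paper, whether the assumption on $A$ can be relaxed. There is one familiar obstruction: if $A$ is a quarter turn of the plane, a forward step moves away from the solution.

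Several particular schemes overcome this obstruction, each by its own Lyapunov function. They include the extragradient method [2], the reflected methods [3, 4] and the golden ratio algorithm [5, 6]. Last-iterate rates under constraints were obtained for the extragradient and optimistic methods in [7, 8]. Averaging after several forward steps is known as Lookahead [9]. Pethick, Xie and Cevher [10] proved its convergence without inverse-strong monotonicity for two inner steps and no constraints. All these schemes damp a slow rotation at second order in its speed, and that margin absorbs the errors caused by nonlinearity.

More accurate schemes have no such margin. The classical Runge–Kutta method, for example, damps rotations only at sixth order. For linear operators, stability on a segment of the imaginary axis leads to stability in every dimension; see Kreiss and Wu [11] and Tadmor [12]. For nonlinear semibounded operators, Ranocha and Ketcheson [13, 14] showed that standard linearly stable methods can increase the norm for arbitrarily small steps.

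We show that rotations are nevertheless the only obstruction, for a large class of multistage and multistep schemes, under arbitrary convex constraints and at every order of damping. The order also determines the exact last-iterate rate. We assume that the coefficients are constant and satisfy conditions (S1) and (S2) below, that $A$ is monotone and Lipschitz on all of $H$, and that the step is small.

The proof rests on the fact that a monotone Lipschitz mapping is affine up to an error controlled by its own monotonicity gaps. We construct multipliers that recover these gaps as dissipation and reproduce the linear damping exactly. Multipliers with the required sign pattern go back to [15, 16]. Related techniques were used for multistep methods in [17] and for optimization algorithms in [18].

Section 2 describes the schemes and proves the lemmas. Section 3 contains the convergence theorem, its applications and two counterexamples.

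## 2 Preliminaries

Throughout, $g:H\to(-\infty,\infty]$ is proper, convex and lower semicontinuous, and $\operatorname{prox}_g=(I+\partial g)^{-1}$. The mapping $A:H\to H$ is monotone and $L$-Lipschitz. The solution set of (1.1) is $\Omega=(A+\partial g)^{-1}(0)$. Since $A+\partial g$ is maximal monotone, its graph is closed under weak–strong limits of sequences [21].

A *filter* is a sequence $E=(E_h)_{h\in\mathbb Z}$ of real matrices. Its action on sequences $f_n=(f_n^1,\dots,f_n^s)\in H^s$ and its symbol are

$$(Ef)_n=\sum_hE_hf_{n-h},\qquad E(\omega)=\sum_hE_he^{-\mathrm ih\omega}.$$

When a filter is applied to a vector of $\mathbb C^s$, its symbol is meant. We write $\mathbf 1=(1,\dots,1)^\top$ and

$$\Delta f_n=f_n-f_{n-1},\qquad \nabla f=(\Delta f^1,\ f^2-f^1,\ \dots,\ f^s-f^1).$$

Thus $|\nabla z|\asymp|\omega||z^1|+|z-z^1\mathbf 1|$ for $z\in\mathbb C^s$ and $|\omega|\le\pi$.

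A *scheme* consists of numbers $\gamma_1,\dots,\gamma_s>0$ and three $s\times s$ filters $U,V,W$ with these properties:

- their coefficients vanish for $h<0$ and are $O(\vartheta^{2h})$ for some $\vartheta\in(0,1)$;
- $U(0)\mathbf 1=V(0)\mathbf 1=W(0)\mathbf 1=\mathbf 1$;
- $U_0$ and $V_0$ are strictly lower triangular, and $W_0$ is lower triangular.

Given $x_0\in H$ and $r>0$, put $z_n^i=y_n^i=x_0$ for $n<0$. For $n\ge0$ compute $y_n^1,z_n^1,\dots,y_n^s,z_n^s$ in turn from

$$y_n^i=(Vz)_n^i,\qquad z_n^i=\operatorname{prox}_{\gamma_irg}\big((Uz)_n^i-\gamma_i(Wk)_n^i\big),\qquad\text{where } k_l^i=rAy_l^i. \tag{2.1}$$

Let $D=\operatorname{diag}(\gamma)^{-1}(I-U)$. Then (2.1) says that

$$y=Vz,\qquad w=-Dz-Wk, \tag{2.2}$$

where $w_n^i\in r\partial g(z_n^i)$ for $n\ge0$.

We call a scheme *admissible* if there is a positive probability vector $a$ such that:

**(S1)** for some $c>0$, $\operatorname{Re}z^*\operatorname{diag}(a)D(\omega)z\ge c|\nabla z|^2$ for all real $\omega$ and all $z\in\mathbb C^s$;

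**(S2)** the vectors $b^\top=a^\top W(0)$ and $d^\top=b^\top V(0)$ have positive entries.

Condition (S1) is a Fejér-type inequality for the scheme with $A=0$. Condition (S2) is automatic when $s=1$. Below, the scheme is admissible, and $c,K$ denote positive constants that depend only on the scheme and may change from line to line.

**Lemma 2.1** (Opial; see [21]) *Let $\Omega\ne\emptyset$. If $\lim\|x_n-p\|$ exists for every $p\in\Omega$, and every weak cluster point of $\{x_n\}$ lies in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

The next lemma combines the transportation formula of [19] with an estimate for enlargements of Lipschitz mappings; compare [20].

**Lemma 2.2** *Let $A:H\to H$ be monotone and $\varepsilon$-Lipschitz. For finitely many points $y_\mu$ and real numbers $c_\mu$ with $\sum c_\mu=0$,*

$$\Big\|\sum c_\mu Ay_\mu\Big\|\le\varepsilon\Big\|\sum c_\mu y_\mu\Big\|+\sqrt{2\varepsilon\Gamma}\sum|c_\mu|,\qquad \Gamma=\max_{\mu,\nu}\langle Ay_\mu-Ay_\nu,y_\mu-y_\nu\rangle .$$

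*Proof* Take convex weights $\alpha_\mu$, and put $\bar y=\sum\alpha_\mu y_\mu$ and $\bar k=\sum\alpha_\mu Ay_\mu$. For every $y\in H$,

$$0\le\sum\alpha_\mu\langle Ay_\mu-Ay,y_\mu-y\rangle\le\langle\bar k-Ay,\bar y-y\rangle+\Gamma/2 .$$

Choose $y=\bar y+(\bar k-A\bar y)/(2\varepsilon)$. The last inner product is then at most $-\|\bar k-A\bar y\|^2/(4\varepsilon)$, so $\|\bar k-A\bar y\|^2\le2\varepsilon\Gamma$. Apply this to the normalized positive and negative parts of $(c_\mu)$, and use the Lipschitz inequality between the two barycenters. □

**Lemma 2.3** *We have $a^\top D(0)=0$ and $\sigma:=-\sum_hh\,a^\top D_h\mathbf 1>0$. Near $\omega=0$ there are a scalar $\lambda$, a column $u$ and a row $\beta$, analytic in $\omega$, such that*

$$(D+\lambda WV)u=0,\qquad \beta(D+\lambda WV)=0,\qquad u^1=1,\qquad \beta WVu=1 .$$

*Moreover, $\lambda=-\mathrm i\sigma\omega+O(\omega^2)$, $u(0)=\mathbf 1$ and $\beta(0)=a^\top$. Replacing $\omega$ by $-\bar\omega$ conjugates $\lambda,u,\beta$.*

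*Proof* The symmetric part of $\operatorname{diag}(a)D(0)$ is positive semidefinite, and $D(0)\mathbf 1=0$. Hence $a^\top D(0)=0$.

Let $z_l=(1+l/\ell)\mathbf 1$ for $-\ell\le l\le0$, and $z_l=0$ otherwise. Because of the jump after $l=0$, (S1) and Parseval's identity give $\sum_lz_l^\top\operatorname{diag}(a)(Dz)_l\ge c$. The sum tends to $\sigma/2$ as $\ell\to\infty$, so $\sigma>0$.

By (S1), the kernel of $D(0)$ is spanned by $\mathbf 1$. Since $a^\top W(0)V(0)\mathbf 1=1$, the root $\lambda=0$ of $\det(D(0)+\lambda W(0)V(0))$ is simple. The implicit function theorem gives $\lambda,u,\beta$, and uniqueness gives their symmetry. Differentiation yields $\lambda'(0)=-a^\top D'(0)\mathbf 1=-\mathrm i\sigma$. □

We may therefore regard $\xi=e^{\mathrm i\omega}$ as an analytic function $\xi(\lambda)=1-\lambda/\sigma+O(\lambda^2)$. It is the amplification factor of the scheme when $H=\mathbb C$, $g=0$ and $rA$ is multiplication by $\lambda$. The function $|\xi(\mathrm i\eta)|^2$ of the real variable $\eta$ is even and analytic. We say that the scheme *damps rotations at order $2q$* if

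$$|\xi(\mathrm i\eta)|^2=1-c_0\eta^{2q}+O(\eta^{2q+2}),\qquad c_0>0. \tag{2.3}$$

If (2.3) holds for no $q$, then $|\xi(\mathrm i\eta)|\ge1$ for all small $\eta$. For small real $\omega$,

$$1=|\xi(\lambda)|^2=|\xi(\mathrm i\operatorname{Im}\lambda)|^2-(2/\sigma+o(1))\operatorname{Re}\lambda .$$

Hence (2.3) is equivalent to

$$-\operatorname{Re}\lambda(\omega)\asymp\omega^{2q}. \tag{2.4}$$

For $j\ge1$, let $p_i$ be the Taylor polynomial of degree $j-1$ of $u^i$ in the variable $1-e^{-\mathrm i\omega}$. Define

$$Xf=\big(\Delta^jf^1,\ f^2-p_2(\Delta)f^1,\ \dots,\ f^s-p_s(\Delta)f^1\big).$$

Define $Y$ in the same way from $v=Vu/(Vu)^1$. These are finite real filters, and the coefficients in each row sum to zero. Their symbols are invertible for $0<|\omega|\le\pi$. Near zero,

$$|Xf|\asymp|\omega|^j|f^1|+|f-f^1u|,\qquad |Yf|\asymp|\omega|^j|f^1|+|f-f^1v|. \tag{2.5}$$

Consequently, on $[-\pi,\pi]$,

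$$|YVf|\le K|Xf|,\qquad |\omega|^j|f|\le K\min\{|Xf|,|Yf|\}. \tag{2.6}$$

An entry $(E_h)_{ii'}$ of a filter is called *off-diagonal* unless $h=0$ and $i=i'$.

**Lemma 2.4** *Assume (2.3), and let $(t,j)$ be $(\frac12,q)$ or $(1,q+1)$. For every sufficiently large integer $T$ there are filters $M,N$, supported in $|h|\le T$, with the following properties.*

(a) *$M_{-h}=M_h^\top$, and all off-diagonal entries of $M$ and $N$ with $|h|\le T$ are negative.*

(b) *$M(0)\mathbf 1=(1-t)b$, $N(0)\mathbf 1=(1-t)a$ and $\mathbf 1^\top N(0)=(1-t)d^\top$. If $t=1$, then $\mathbf 1^\top M(\omega)\mathbf 1$ and $\mathbf 1^\top N(\omega)\mathbf 1$ are $O(\omega^2)$.*

(c) *For real $\omega$ and $z,k\in\mathbb C^s$, with $y,w$ given by (2.2),*

$$\mathcal T(M,N):=\operatorname{Re}(k^*My+w^*Nz)\le-c\big(|Xz|^2+|Yy|^2\big)+K|Yk|^2 .$$

*Proof* By (2.6), we may omit $|Yy|^2$ from (c).

First, we construct a pair that works away from $\omega=0$. Fix $\kappa\in(0,1)$ with $\kappa d<a$ entrywise. For large $\ell$, put

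$$\varphi=\frac1{1+\ell(1-e^{-\mathrm i\omega})},\qquad N^\circ=\kappa^{-1}\big(\operatorname{diag}(a)-\varphi\,a(a-\kappa d)^\top\big).$$

The coefficients of $\varphi$ are nonnegative, so the off-diagonal entries of $N^\circ$ are nonpositive. Also $N^\circ(0)\mathbf 1=a$ and $\mathbf 1^\top N^\circ(0)=d^\top$. Lemma 2.3 gives

$$a^\top Dz=\mathrm i\sigma\sin\omega\,z^1+O(|\omega||\nabla z|). \tag{2.7}$$

Since $\operatorname{Im}\varphi=-\ell\sin\omega\,|\varphi|^2$, (S1) and (2.7) imply, with constants independent of $\ell$,

$$\kappa\operatorname{Re}(Dz)^*N^\circ z\ge c|\nabla z|^2+(1-\kappa)\sigma\ell\sin^2\!\omega\,|\varphi z^1|^2-K|\omega\varphi|\big(|z^1||\nabla z|+|\nabla z|^2\big).$$

Note that $|\omega\varphi|\le K/\ell$. For large $\ell$ the last term is absorbed, by Young's inequality when $|\omega|\le\pi/2$ and by $|z^1|\le K|\nabla z|$ otherwise. Fix such an $\ell$. Then

$$\operatorname{Re}(Dz)^*N^\circ z\ge c|\nabla z|^2. \tag{2.8}$$

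For real $\theta$, put $M^0=\operatorname{diag}(b)-\theta bb^\top$ and $N^0=N^\circ-\theta ad^\top$. By (2.7), $\operatorname{Re}\big(\overline{a^\top Dz}\,d^\top z\big)=O(|\nabla z|^2)$. Hence there is $\theta_0>0$ such that

$$\mathcal T(M^0,N^0)\le-c|\nabla z|^2+K|k||z|\qquad(|\theta|\le\theta_0). \tag{2.9}$$

Next, we construct a pair that works near $\omega=0$. The matrices

$$\Pi_z=I-u\beta WV,\qquad \Pi_y=I-Vu\beta W,\qquad \Pi_w=I-WVu\beta$$

satisfy $\Pi_yV=V\Pi_z$, $\Pi_wW=W\Pi_y$ and $\Pi_wD=D\Pi_z$. Put

$$M^1=(1-\theta)(\beta W)^*\beta W+\Pi_y^*\operatorname{diag}(b)\Pi_y,\qquad N^1=(1-\theta)\beta^*\beta WV+\Pi_w^*N^\circ\Pi_z .$$

At $\omega=0$ these equal $M^0$ and $N^0$. Write $x=\beta WVz$ and $e=\Pi_zz=z-xu$. Then $\beta w+\beta Wk=\lambda x$, $\Pi_yy=Ve$ and $\Pi_ww=-De-W\Pi_yk$. Therefore

$$\mathcal T(M^1,N^1)=(1-\theta)\operatorname{Re}\lambda\,|x|^2-\operatorname{Re}(De)^*N^\circ e+O(|e||\Pi_yk|).$$

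Since $\beta WVe=0$ and $\beta WV\mathbf 1$ is close to $1$, we have $|e|\le K|\nabla e|$. Since $\Pi_yv=0$, (2.5) gives $|\Pi_yk|\le K|Yk|$. By (2.4) and (2.8), for small $\omega$ and $|\theta|\le1$,

$$\mathcal T(M^1,N^1)\le-c\big((1-\theta)\omega^{2q}|x|^2+|e|^2\big)+K|Yk|^2. \tag{2.10}$$

Now we join the two pairs. For small $\delta>0$, let $\rho_h=\rho_0(1+\delta|h|)^{-2q-4}$ be normalized to have sum one. Uniformly in $\delta$,

$$\rho_0\asymp\delta,\qquad |\rho(\omega)|\le K\delta/|\omega|,\qquad (\rho*\rho)_h\le K\rho_h .$$

The second bound follows by summation by parts. The third holds because one of $|h'|$ and $|h-h'|$ is at least $|h|/2$. Take $\theta=t\rho(\omega)$, and choose $K_*$, independent of $\delta$, such that $|\theta|\le\theta_0$ for $K_*\delta\le|\omega|\le\pi$. Let $\chi:\mathbb R\to[0,1]$ be smooth, even, compactly supported and equal to $1$ on $[-K_*,K_*]$. Set

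$$(M,N)=\big(1-\chi(\omega/\delta)\big)(M^0,N^0)+\chi(\omega/\delta)(M^1,N^1).$$

These symbols have real coefficients, and $M$ is Hermitian.

Each of $M^1-M^0$ and $N^1-N^0$ has the form $E+\theta E'$, where $E,E'$ are smooth, independent of $\delta$, and zero at $\omega=0$. The function $\chi(\omega/\delta)E(\omega)$ has support of length $O(\delta)$, and its derivative of order $\nu$ is $O(\delta^{1-\nu})$. Its Fourier coefficients are therefore $O(\delta\rho_h)$. The same holds for the term containing $\theta E'$, by the convolution bound. On the other hand, (S2) shows that the off-diagonal entries of $M^0$ and $N^0$ are at most $-c\rho_h$. We can thus fix $\delta$ so small that all off-diagonal entries of $M$ and $N$ are negative.

Property (b) follows from the formulas for $M^1,N^1$, because $1-\rho(\omega)=O(\omega^2)$ and $\Pi_z\mathbf 1,\Pi_y\mathbf 1,\Pi_w\mathbf 1$ are $O(\omega)$. For (c), observe that $\mathcal T$ is linear in $(M,N)$. Where $\chi(\omega/\delta)<1$, the frequency is bounded away from zero, and (2.9) gives the required bound for $(M^0,N^0)$. Where $\chi(\omega/\delta)>0$, (2.10) gives it for $(M^1,N^1)$. Indeed, $|Xz|\le K(|\omega|^j|x|+|e|)$, while $1-\theta\ge\frac12$ for $t=\frac12$ and $1-\theta\ge2\rho_1(1-\cos\omega)$ for $t=1$.

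Finally, we truncate. Replace the part of each filter with $|h|>T$ by the unique filter supported in $|h|\le q+1$ that has the same moments of orders $0,\dots,2q+2$. These moments converge absolutely, so the replacement tends to zero as $T\to\infty$. Properties (a) and (b) hold for large $T$. By Taylor's formula the symbols change by at most $o(1)|\omega|^{2q+2}$, so (2.6) shows that (c) is preserved. □

To estimate boundary terms, put

$$[f]_n=\sum_{l\in\mathbb Z}\vartheta^{|l-n|}\|f_l\|,\qquad [f]_n^-=\sum_{l\le n}\vartheta^{n-l}\|f_l\| .$$

Telescoping gives

$$[f-f_n^1\mathbf 1]_n\le K[\nabla f]_n. \tag{2.11}$$

For bounded sequences $z,k$ in $H^s$, with $y,w$ given by (2.2), write

$$\mathcal T_n=\langle k_n,(My)_n\rangle+\langle w_n,(Nz)_n\rangle,\qquad \varrho_n=[\nabla z]_n+[\nabla k]_n,\qquad B_n=\varrho_n\big(\varrho_n+\|z_n^1\|+\|k_n^1\|\big).$$

By (2.11), for $l$ within a fixed distance of $n$,

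$$z_l^i,\ y_l^i=z_n^1+O(\varrho_n),\qquad k_l^i,\ -w_l^i=k_n^1+O(\varrho_n). \tag{2.12}$$

**Lemma 2.5** *Fix $M,N$ as in Lemma 2.4. There is a real constant $\tau$, equal to zero if $t=1$, such that for all bounded $z,k$ and all $m\le n$,*

$$\sum_{l=m}^n\Big(\mathcal T_l+c\|(Xz)_l\|^2+c\|(Yy)_l\|^2-K\|(Yk)_l\|^2\Big)\le \mathcal E_m-\mathcal E_n+K(B_m+B_n),$$

*where $\mathcal E_l=\frac12(1-t)\sigma\|z_l^1\|^2+\tau\langle k_l^1,z_l^1\rangle$.*

*Proof* Put $\zeta=(z,k)$ and $\bar\zeta_l=(z_l^1\mathbf 1,k_l^1\mathbf 1)$. The summand $\mathcal S_l(\zeta)$ is a quadratic form in the variables $\zeta_{l-h}$, with coefficients $O(\vartheta^{2|h|+2|h'|})$. By Lemma 2.4(b), it vanishes on every constant sequence $(\bar z\mathbf 1,\bar k\mathbf 1)$.

Let $\zeta'$ equal $\zeta$ on $[m,n]$, $\bar\zeta_m$ to the left and $\bar\zeta_n$ to the right. Compare $\mathcal S_l(\zeta')$ with $\mathcal S_l(\zeta)$ for $l\in[m,n]$, and with its value on the adjacent constant sequence otherwise. By (2.11), $\|\zeta_l-\bar\zeta_m\|\le K\vartheta^{-|l-m|}\varrho_m$, and likewise at $n$. The difference is therefore at most $K(\vartheta^{|l-m|}B_m+\vartheta^{|l-n|}B_n)$. Thus

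$$\sum_{l\in\mathbb Z}\mathcal S_l(\zeta')=\sum_{l=m}^n\mathcal S_l(\zeta)+O(B_m+B_n).$$

On an affine sequence $(x+lx')(\bar z\mathbf 1,\bar k\mathbf 1)$ with $x,x'\in\mathbb R$, we have $a^\top Dz=\sigma x'\bar z$. Hence

$$\mathcal S_0=-xx'\big((1-t)\sigma\|\bar z\|^2+2\tau\langle\bar k,\bar z\rangle\big)+O(x'^2)$$

for a constant $\tau$. If $t=1$, Lemma 2.4(b) gives $\mathbf 1^\top My=\mathbf 1^\top Nz=0$ and $Nz=O(x')$, so $\tau=0$.

Multiply $\zeta'_l$ by $\psi_l=(1-\operatorname{dist}(l,[m,n])/\ell)_+$. Lemma 2.4(c) and Parseval's identity, applied in each coordinate of $H$, give $\sum_l\mathcal S_l(\psi\zeta')\le0$. As $\ell\to\infty$, the two slopes of $\psi$ contribute $\mathcal E_n-\mathcal E_m$ by the last display, and its corners contribute $O(1/\ell)$. Therefore $\sum_l\mathcal S_l(\zeta')\le\mathcal E_m-\mathcal E_n$. □

**Lemma 2.6** *Given $K_0$ and $T$, there are $\varepsilon_1,K_1>0$ with the following property. Let $m\le n_*\le\infty$, and let $z,k$ be bounded sequences that are constant from time $n_*$ on. Suppose that $\varepsilon\le\varepsilon_1$, that $[z]_m^-\le\Theta$, and that*

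$$\|k_l\|\le\varepsilon\|y_l\|\quad(l\le n_*),\qquad \langle w_l^i,z_l^i\rangle\ge0\quad(m<l\le n_*).$$

*Put $Z=\Theta+\sup_{l\ge m}\|z_l\|$. If*

$$\|z_n^1\|^2\le K_0\big(\Theta^2+[z]_mZ+[\nabla z]_nZ+\varepsilon Z^2\big)\qquad(m\le n\le n_*-T), \tag{2.13}$$

*then $Z\le K_1\Theta$.*

*Proof* Let $m\le n'<n\le n_*$. Apply (S1) and Parseval's identity to the sequence that equals $z$ on $(n',n]$ and vanishes elsewhere. On this interval $Dz=-w-Wk$ and $\|(Wk)_l\|\le K\varepsilon Z$. Later values of $z$ do not enter $Dz$, and earlier values contribute at most $K[z]^-_{n'}Z$ to the sum. Counting the jump after time $n$, we get

$$\|z_n\|^2+\sum_{l=n'+2}^n\|\nabla z_l\|^2\le K[z]_{n'}^-Z+K\varepsilon(n-n')Z^2. \tag{2.14}$$

Normalize $Z=1$, and suppose that $\Theta,\varepsilon\le\ell^{-2}$ for a large integer $\ell\ge T$. It suffices to reach a contradiction. Constants may now depend on $K_0$, but not on $\ell$.

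Taking $n'=m$ in (2.14) gives $\|z_n\|^2\le K\ell^{-2}(1+n-m)$. Hence $[z]_m\le K/\ell$, and $\|z_n\|^2\le K/\ell$ for $m\le n\le m+3\ell$.

If $m+3\ell<n\le n_*$, then (2.14) on $(n-3\ell,n]$ yields $\sum_{l=n-2\ell}^{n-\ell}[\nabla z]_l^2\le K$. Some $n'$ in this range therefore satisfies $[\nabla z]_{n'}\le K\ell^{-1/2}$. By (2.13) and (2.11), $[z]_{n'}\le K\ell^{-1/4}$. Applying (2.14) on $(n',n]$, we find $\|z_n\|^2\le K\ell^{-1/4}$.

Thus $1=Z\le K\ell^{-1/8}$, which is false for large $\ell$. □

## 3 Main results

**Theorem 3.1** *For an admissible scheme, the following statements are equivalent.*

(a) *The scheme damps rotations, that is, (2.3) holds for some $q\ge1$.*

(b) *There is $\varepsilon>0$ with the following property. Let $H$ be a real Hilbert space, let $g$ be proper, convex and lower semicontinuous, and let $A:H\to H$ be monotone and $L$-Lipschitz, with $\Omega\neq\emptyset$. Then, for every $x_0\in H$ and $0<r\le\varepsilon/L$, all the sequences $\{z_n^i\}$ and $\{y_n^i\}$ in (2.1) converge weakly to one point of $\Omega$.*

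*In that case $\varepsilon$ and $K$ can be chosen, depending only on the scheme, so that also*

$$\|z_n^i-p\|\le K\|x_0-p\|,\quad\forall p\in\Omega, \tag{3.1}$$

$$\operatorname{dist}\big(0,Az_n^i+\partial g(z_n^i)\big)\le\frac{K\operatorname{dist}(x_0,\Omega)}{r\,n^{1/(2q)}},\quad\forall n\ge1. \tag{3.2}$$

*For each such $r,L$ and every sufficiently large $n$, some problem in the plane satisfies the reverse of (3.2) with $c$ in place of $K$.*

*Proof* Assume (a), and let $rL\le\varepsilon\le1$. We shall decrease $\varepsilon$ finitely many times. For labels $\mu=(l,i)$ and $\nu=(l',i')$ with $l,l'\ge0$, define the nonnegative gaps

$$\mathcal A(\mu,\nu)=\langle k_\mu-k_\nu,y_\mu-y_\nu\rangle,\qquad \mathcal B(\mu,\nu)=rg(z_\nu)-rg(z_\mu)-\langle w_\mu,z_\nu-z_\mu\rangle .$$

To *center* at $(z^\circ,k^\circ)\in\operatorname{dom}g\times H$ means to replace $z,y,k,w$ by $z-z^\circ$, $y-z^\circ$, $k-k^\circ$, $w+k^\circ$, and $rg$ by

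$$f(x)=rg(z^\circ+x)-rg(z^\circ)+\langle k^\circ,x\rangle .$$

This preserves (2.2) and the gaps, and $w_\mu\in\partial f(z_\mu)$. Write $f_\mu=f(z_\mu)$. If we center at $(p,rAp)$ with $p\in\Omega$, then

$$\|k_\mu\|\le\varepsilon\|y_\mu\|,\qquad \langle k_\mu,y_\mu\rangle\ge0,\qquad 0\le f_\mu\le\langle w_\mu,z_\mu\rangle. \tag{3.3}$$

*Step 1. An energy inequality.* Take $M,N$ from Lemma 2.4 with range $T\ge q+1$. Let $G_l$ be the sum of $\mathcal A(\mu,\nu)+\mathcal B(\mu,\nu)$ over all $\mu$ at time $l$ and all $\nu$ at times within $T$ of $l$. We claim that, for $2T\le m\le n$,

$$c\sum_{l=m}^n\big(G_l+\|(Xz)_l\|^2\big)\le\frac{(1-t)\sigma}2\big(\|z_m^1\|^2-\|z_n^1\|^2\big)+K(B_m+B_n). \tag{3.4}$$

The center is $(p,rAp)$ with $p\in\Omega$ if $t=\frac12$, and is arbitrary if $t=1$. The argument uses (2.1) only up to time $n+T$. Until boundedness is known, we may therefore compute $B_m,B_n$ after freezing $z,k$ at any time $n_*\ge n+T$.

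Regard $M,N$ as matrices indexed by labels. By Lemma 2.4, with $\mu$ running over the labels at time $l$,

$$\langle k_l,(My)_l\rangle=(1-t)\sum_ib_i\langle k_l^i,y_l^i\rangle+\sum_\mu\sum_{\nu\ne\mu}|M_{\mu\nu}|\langle k_\mu,y_\mu-y_\nu\rangle,$$

$$\langle w_l,(Nz)_l\rangle=(1-t)\sum_ia_i\big(\langle w_l^i,z_l^i\rangle-f_l^i\big)+\sum_\mu\sum_{\nu\ne\mu}|N_{\mu\nu}|\mathcal B(\mu,\nu)+\mathbf 1^\top(Nf)_l .$$

Sum over $l\in[m,n]$. Since $M$ is symmetric, each pair of labels inside this interval produces $|M_{\mu\nu}|\mathcal A(\mu,\nu)$. By (2.12), pairs that cross an endpoint contribute $O(B_m+B_n)$. Gaps near an endpoint have the same bound, because $\mathcal B(\mu,\nu)\le\langle w_\mu-w_\nu,z_\mu-z_\nu\rangle$.

By Lemma 2.4(b), $\mathbf 1^\top N=(1-t)d^\top+\Delta J$ for a finite row filter $J$. The second term telescopes to $(Jf)_n-(Jf)_{m-1}$. There are two cases.

- If $t=1$, then $J(0)\mathbf 1=0$. The endpoint terms are combinations of differences $f_\mu-f_\nu$ of nearby values. The subgradient inequality bounds them by $K(B_m+B_n)$.
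- If $t=\frac12$, all terms carrying the factor $1-t$ are nonnegative by (3.3). Near time $n$, (2.12) gives $\langle k_\mu,y_\mu\rangle+\langle w_\mu,z_\mu\rangle=O(B_n)$. Both summands are nonnegative, so $f_\mu$ and $\langle k_n^1,z_n^1\rangle$ are $O(B_n)$. The same holds at $m$.

In both cases the term containing $\tau$ in Lemma 2.5 is $O(B_m+B_n)$, and

$$\sum_{l=m}^n\mathcal T_l\ge c\sum_{l=m}^nG_l-K(B_m+B_n).$$

Lemma 2.2, applied to $rA$ and each row of $Y$, gives

$$\|(Yk)_l\|^2\le2\varepsilon^2\|(Yy)_l\|^2+K\varepsilon\sum_{h=0}^jG_{l-h}. \tag{3.5}$$

Insert these two estimates in Lemma 2.5. For small $\varepsilon$ the right side of (3.5) is absorbed, and (3.4) follows.

From now on, use a fixed range $T$ for $t=\frac12$ and the range $T+1$ for $t=1$.

*Step 2. Boundedness.* Center at $(p,rAp)$, and put $R=\|x_0-p\|$ and $m=2T$. The constant sequence $p$ solves (2.1), and proximal mappings are nonexpansive. Hence $\Theta:=[z]_m^-\le KR$. Freeze $z,k$ at a time $n_*$. Then $[k]_l\le K\varepsilon Z$ for $l\ge m$, so (3.4) with $t=\frac12$ implies (2.13). Lemma 2.6 gives $Z\le KR$, independently of $n_*$. This proves (3.1). Returning to (3.4), we obtain

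$$\sum_{l\in\mathbb Z}\|(Xz)_l\|^2\le KR^2\qquad(j=q). \tag{3.6}$$

*Step 3. Weak convergence.* Let $E$ be the scalar filter that averages the last $\ell$ terms. Measure filters by the sum of the absolute values of their coefficients. Then $\Delta E$ has norm $2/\ell$, and $I-E=F\Delta$ with $F$ of norm at most $\ell$. In the identity

$$\Delta=\Delta\big(I-(I-E)^{q-1}\big)+F^{q-1}\Delta^q,$$

the first filter on the right has norm at most $K/\ell$. By (3.1) and (3.6), $\Delta z^1$ is the sum of a sequence bounded by $KR/\ell$ and a sequence whose squared norms sum to at most $K\ell^{2q-2}R^2$. The same is true of $\nabla z$, because

$$z^i-z^1=(Xz)^i+\big(p_i(\Delta)-1\big)z^1,\qquad p_i(0)=1\qquad(i\ge2). \tag{3.7}$$

Since $\ell$ is arbitrary, $[\nabla z]_n\to0$. The choice $\ell=\lceil n^{1/(2q)}\rceil$ gives

$$\sum_{l=0}^n[\nabla z]_l^2\le KR^2n^{1-1/q}. \tag{3.8}$$

The Lipschitz inequality yields $[\nabla k]_n\le K\varepsilon[\nabla z]_n$, so $B_n\to0$. By (3.4), $\limsup\|z_n^1\|\le\liminf\|z_n^1\|$. In the original coordinates, this says that $\lim\|z_n^1-p\|$ exists for each $p\in\Omega$. Furthermore, (2.12) gives

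$$\|w_n^i+rAz_n^i\|\le K[\nabla z]_n\to0. \tag{3.9}$$

Every weak cluster point of $\{z_n^1\}$ thus lies in $\Omega$. Lemma 2.1 and (2.12) prove (b).

*Step 4. The last iterate.* Fix $m\ge2T+2$ and put $\Theta=[\nabla z]_m$. We show that

$$[\nabla z]_n\le K\Theta,\quad\forall n\ge m. \tag{3.10}$$

Use (3.4) with $t=1$, centered at $(z_m^1,k_m^1)$, and mark the corresponding $G$ and $X$ by primes. Here $B_m\le K\Theta^2$ and $B_n\to0$, so

$$\sum_{l\ge m}\big(G_l'+\|(X'z)_l\|^2\big)\le K\Theta^2. \tag{3.11}$$

Now apply Lemma 2.5 with $t=\frac12$ to the pair $(\Delta z,\Delta k)$, and put $Z=\Theta+\sup_{l\ge m}\|\Delta z_l\|$. For any four labels,

$$\langle w_\mu-w_{\mu'},z_\nu-z_{\nu'}\rangle=\mathcal B(\mu,\nu')+\mathcal B(\mu',\nu)-\mathcal B(\mu,\nu)-\mathcal B(\mu',\nu').$$

The same combination of the gaps $\mathcal A$ equals

$$\langle k_\mu-k_{\mu'},y_\nu-y_{\nu'}\rangle+\langle k_\nu-k_{\nu'},y_\mu-y_{\mu'}\rangle .$$

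These identities, the symmetry of $M$ and (3.11) show that, for the differenced pair,

$$\sum_{l=m}^n\mathcal T_l\ge-K\Theta^2-K\varepsilon Z^2 .$$

The last term accounts for the pairs in the $M$-sum that cross an endpoint.

Lemma 2.2, applied to the rows of $Y\Delta$, bounds $\sum_{l=m}^n\|(Y\Delta k)_l\|^2$ by $2\varepsilon^2\sum_{l=m}^n\|(Y\Delta y)_l\|^2+K\Theta^2$. The first term is absorbed as before. Since $[\Delta k]_l\le K\varepsilon Z$ for $l\ge m$, Lemma 2.5 gives

$$\|\Delta z_n^1\|^2\le K\big(\Theta^2+[\nabla\Delta z]_nZ+\varepsilon Z^2\big),\quad\forall n\ge m .$$

We also have $\|\Delta k_l\|\le\varepsilon\|\Delta y_l\|$ for all $l$, $\langle\Delta w_l^i,\Delta z_l^i\rangle\ge0$ for $l\ge1$, and $[\Delta z]_m^-\le K\Theta$. Lemma 2.6, with $n_*=\infty$ and $K\Theta$ in place of $\Theta$, yields $Z\le K\Theta$. Together with (3.11) and (3.7) for $X'$, this proves (3.10).

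For $n\ge4T+4$, (3.8) provides $m\in[n/2,n]$ with $[\nabla z]_m\le KRn^{-1/(2q)}$. Now (3.9) and (3.10) give (3.2). For smaller $n$, use (3.1) and (3.9).

*Step 5. Necessity and sharpness.* Let $H=\mathbb C$, $g=0$ and $x_0=1$, and let $rA$ be multiplication by $\mathrm i\eta$ with $\eta>0$ small. Then $\Omega=\{0\}$. Put $Q=D+\mathrm i\eta WV$, so that $(Qz)_n=0$ for $n\ge0$. With $\xi$ and $\beta$ evaluated at $\lambda=\mathrm i\eta$, define

$$e_l=\sum_{h\ge l}\xi^{l-h}\beta Q_h,\qquad I_n=\sum_{l\ge1}e_lz_{n-l}.$$

Since $e_0=0$ and $e_{l+1}=\xi(e_l-\beta Q_l)$, we have $I_{n+1}=\xi I_n$. Moreover, $|e_l|\le K\vartheta^l$, and $I_0\to-\sigma$ as $\eta\to0$. Thus

$$[z]_n^-\ge c\,|\xi(\mathrm i\eta)|^n. \tag{3.12}$$

If (a) fails, then $z_n\not\to0$ for every small $\eta$, and (b) fails.

If (a) holds, take $\eta=n^{-1/(2q)}$ with $n$ so large that $\eta\le rL$. The right side of (3.12) is bounded below by (2.3), whereas $[\nabla z]_n\le K\eta$ by Step 4. By (2.11), $|z_n^i|\ge c$ for large $n$. Hence $|Az_n^i|\ge c\,r^{-1}n^{-1/(2q)}$. □

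**Remark 3.2** We have not computed the largest possible $\varepsilon$. Variable control sequences and error terms are not treated. Schemes in which some stage has weight zero, such as the extragradient method, lie outside the theorem. Lemma 2.2 evaluates $A$ away from the iterates, which is why $A$ is assumed to be monotone and Lipschitz on the whole space.

Call a scheme *universally convergent* if it has property (b). For iterations of Mann, Ishikawa or Noor type, which use only forward–backward steps and convex combinations, admissibility reduces to a connectivity condition.

**Corollary 3.3** *Let $V=U$ have nonnegative coefficients, and let $W=I$. Suppose that $U(0)$ is irreducible, and that the graph joining $(n,i)$ to $(n-h,i')$ whenever $(U_h)_{ii'}>0$ is connected. Then the scheme is universally convergent if and only if it damps rotations.*

*Proof* Let $\pi>0$ be the stationary distribution of $U(0)$, and take $a_i$ proportional to $\pi_i\gamma_i$. Then

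$$\operatorname{Re}z^*\operatorname{diag}(\pi)(I-U)z=\frac12\sum_{h,i,i'}\pi_i(U_h)_{ii'}\big|z^i-e^{-\mathrm ih\omega}z^{i'}\big|^2 .$$

Each component of $\nabla z$ is a sum of differences along a finite path of the graph, so (S1) holds. Irreducibility gives (S2). □

For $s=2$, the next iteration is the algorithm of [1, Theorem 3.1] with $F=0$, $B=A$, $S=I$, constant controls and no errors. For equal $\gamma_i$ it is projected Lookahead.

**Corollary 3.4** *Let $s\ge2$, $\gamma_i>0$ and $\alpha\in(0,1)$. The iteration*

$$x_{n+1}=\alpha x_n+(1-\alpha)P_C(I-\gamma_srA)\cdots P_C(I-\gamma_1rA)x_n,$$

*and more generally its proximal version, is universally convergent if and only if*

$$\alpha>\frac{\gamma_1^2+\dots+\gamma_s^2}{(\gamma_1+\dots+\gamma_s)^2}.$$

*In that case (3.2) holds with $q=1$.*

*Proof* We have $y_n^1=x_n=(1-\alpha)\sum_{h\ge1}\alpha^{h-1}z_{n-h}^s$ and $y_n^i=z_n^{i-1}$ for $i\ge2$, so Corollary 3.3 applies. The amplification factor is $\xi(\lambda)=\alpha+(1-\alpha)\prod(1-\gamma_i\lambda)$. Expanding,

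$$|\xi(\mathrm i\eta)|^2=1-(1-\alpha)\Big(\alpha\big(\textstyle\sum\gamma_i\big)^2-\sum\gamma_i^2\Big)\eta^2+c_4\eta^4+O(\eta^6),$$

where $c_4\ge(1-\alpha)^2\sum_{i<i'}\gamma_i^2\gamma_{i'}^2>0$. □

Thus Hao's algorithm with one mapping and two equal small steps needs no inverse-strong monotonicity precisely when $\alpha>\frac12$. No such statement holds for two unrelated mappings, as a rotation $A$ and $B=0$ show.

We turn to schemes with one evaluation of $A$ per iteration.

**Corollary 3.5** (i) *Let $W_0,\dots,W_m$ be any real numbers with sum one. The iteration*

$$z_{n+1}=\operatorname{prox}_{rg}\Big(z_n-r\sum_{h=0}^mW_hAz_{n-h}\Big)$$

*is universally convergent if and only if $\Psi(\omega)=\operatorname{Re}\big[(1-e^{-\mathrm i\omega})W(\omega)\big]$ is negative for small $\omega\ne0$. In that case $2q$ is the order of the zero of $\Psi$ at the origin. In particular, the Adams–Bashforth coefficients $\frac1{12}(23,-16,5)$ and $\frac1{24}(55,-59,37,-9)$ give universally convergent schemes, with exact rates $n^{-1/4}$ and $n^{-1/6}$.*

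(ii) *For $\phi>1$, the golden ratio algorithm*

$$\bar z_n=\frac{(\phi-1)z_n+\bar z_{n-1}}{\phi},\qquad z_{n+1}=\operatorname{prox}_{rg}(\bar z_n-rAz_n)$$

*is universally convergent if and only if $\phi<3$. Its exact rate is then $n^{-1/2}$.*

*Proof* In both cases $s=1$, so (S2) holds, and (S1) follows as in Corollary 3.3.

In (i), $\operatorname{Re}\lambda=\Psi/|W|^2$, and we use (2.4). With $x=\cos\omega$, the two Adams–Bashforth methods have $\Psi=\frac16(1-x)^2(1-10x)$ and $\Psi=-\frac13(1-x)^3(4+9x)$.

In (ii), put $\alpha=1/\phi$. Then $\lambda=(1-e^{\mathrm i\omega})/(1-\alpha e^{-\mathrm i\omega})$, whose real part has the sign of $(1-x)(1-\alpha-2\alpha x)$. This is negative for small $\omega\neq0$ exactly when $\alpha>\frac13$. □

Finally, let $(\mathsf A,\mathsf b)$ be an explicit Runge–Kutta tableau, and put $S=\operatorname{prox}_{rg}(I-rA)$. Applying the method with unit step to $\dot x=Sx-x$ gives

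$$y_n=x_n\mathbf 1-\mathsf Av_n,\qquad v_n^i=y_n^i-Sy_n^i,\qquad x_{n+1}=x_n-\mathsf b^\top v_n. \tag{3.13}$$

For $g=0$ this is the usual method with step $r$ for $\dot x=-Ax$. The matrix below is of the kind used in the theory of circle contractivity [23].

**Corollary 3.6** *Let $\mathsf b>0$ and $\mathsf B=\operatorname{diag}(\mathsf b)$, and suppose that*

$$\mathsf N=\mathsf{BA}+\mathsf A^\top\mathsf B-\mathsf{bb}^\top+2\mathsf B$$

*is positive definite. Then (3.13) is universally convergent if and only if the stability polynomial has modulus less than one at $\mathrm i\eta$ for small $\eta\ne0$. For problems with $g=0$, the same equivalence holds without the assumption on $\mathsf N$.*

*In particular, for arbitrary $g$, the third-order method of Shu and Osher [22] and the classical fourth-order method are universally convergent, with exact rates $n^{-1/4}$ and $n^{-1/6}$.*

*Proof* Put $z=y-v$. Then

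$$y_n=(I+\mathsf A)^{-1}(x_n\mathbf 1+\mathsf Az_n),\qquad x_{n+1}=\alpha x_n+\mathsf b^\top(I+\mathsf A)^{-1}z_n,$$

where $\alpha=1-\mathsf b^\top v_*$ and $v_*=(I+\mathsf A)^{-1}\mathbf 1$. Since $1-\alpha^2=v_*^\top\mathsf Nv_*>0$, eliminating $x_n$ gives a scheme with $U=V$, $W=I$ and $\gamma_i=1$.

At frequency $\omega$ we have $Dz=-v$ and $(1-e^{\mathrm i\omega})x=\mathsf b^\top v$. Hence

$$\operatorname{Re}z^*\mathsf BDz=\tfrac12v^*\mathsf Nv,\qquad |\nabla z|\le K|v| .$$

This proves (S1) with $a$ proportional to $\mathsf b$. Since $a^\top D(0)=0$, we have $b=d=a$, which gives (S2). The factor $\xi(\lambda)$ is the stability polynomial at $-\lambda$.

If $g=0$, we may replace $(\mathsf A,\mathsf b,r)$ by $(\theta\mathsf A,\theta\mathsf b,r/\theta)$ without changing $x_n$. For small $\theta>0$ this makes $\mathsf N$ positive definite.

For the two named methods, $\mathsf B-\mathsf{bb}^\top$ is positive semidefinite. The quadratic form of $\mathsf B+\mathsf{BA}+\mathsf A^\top\mathsf B$ equals, respectively,

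$$\tfrac16(v_1+v_2+v_3)^2+\tfrac12v_3^2\qquad\text{and}\qquad\tfrac16\big((v_1+v_2)^2+(v_2+v_3)^2+(v_3+v_4)^2\big).$$

Thus $\mathsf N$ is positive definite. Finally, $|\xi(\mathrm i\eta)|^2$ equals $1-\eta^4/12+\eta^6/36$ and $1-\eta^6/72+\eta^8/576$, respectively. □

**Example 3.7** Positivity of the weights cannot be omitted. Consider the third-order method

$$\mathsf A_{21}=1,\qquad \mathsf A_{31}=\tfrac9{16},\qquad \mathsf A_{32}=\tfrac3{16},\qquad \mathsf b=\big(\tfrac5{18},-\tfrac16,\tfrac89\big)^\top .$$

It has the same stability polynomial as the Shu–Osher method. Let $H=\mathbb C$, $g=0$ and $rA=\mathrm i\eta I+\kappa(I-P)$, where $P$ is the projection onto the closed unit disc. Fix any $\kappa>0$ and let $\eta>0$ be small. Then $A$ is monotone and $\Omega=\{0\}$.

Start from $x_0=1-\eta^2/4$. The stages satisfy

$$|y^2|=1+\tfrac14\eta^2+O(\eta^4),\qquad |y^3|=1-\big(\tfrac5{32}+\tfrac{3\kappa}{64}\big)\eta^2+O(\eta^3).$$

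Only the stage with negative weight leaves the disc, and $|x_1|=|x_0|+\kappa\eta^2/24+O(\eta^3)>|x_0|$. Near the origin, one step decreases the modulus. The step is continuous and commutes with rotations, so it has an invariant circle of positive radius. The method therefore fails on problems with arbitrarily small $rL$.

**Example 3.8** The proximal mapping cannot be replaced by the resolvent of an arbitrary monotone bifunction. On $C=H=\mathbb C$, take $rA=\mathrm i\eta I$ and $rF(x,y)=-\eta'\langle\mathrm ix,y-x\rangle$ with $0<\eta'<\eta$. This bifunction satisfies conditions (A1)–(A4) of [1]. A forward–backward step is multiplication by

$$S=\frac{1-\mathrm i\eta}{1-\mathrm i\eta'}=1+(\eta-\eta')\frac{\eta'-\mathrm i}{1+\eta'^2}.$$

If $\eta'$ is close to $\eta$, then $\operatorname{Re}S^2>1$. Hence $x_{n+1}=\alpha x_n+(1-\alpha)S^2x_n$ diverges for every $\alpha\in(0,1)$ and $x_0\ne0$.

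## References

1. Hao, Y: Weak convergence theorems of a hybrid algorithm in Hilbert spaces. J. Inequal. Appl. **2014**, 378 (2014)
2. Korpelevich, GM: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody **12**, 747-756 (1976)
3. Malitsky, Y: Projected reflected gradient methods for monotone variational inequalities. SIAM J. Optim. **25**, 502-520 (2015)
4. Malitsky, Y, Tam, MK: A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J. Optim. **30**, 1451-1472 (2020)
5. Malitsky, Y: Golden ratio algorithms for variational inequalities. Math. Program. **184**, 383-410 (2020)
6. Alacaoglu, A, Böhm, A, Malitsky, Y: Beyond the golden ratio for variational inequality algorithms. arXiv:2212.13955
7. Cai, Y, Oikonomou, A, Zheng, W: Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228
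8. Gorbunov, E, Taylor, A, Gidel, G: Last-iterate convergence of optimistic gradient method for monotone variational inequalities. arXiv:2205.08446
9. Chavdarova, T, Pagliardini, M, Stich, SU, Fleuret, F, Jaggi, M: Taming GANs with Lookahead-Minmax. arXiv:2006.14567
10. Pethick, T, Xie, W, Cevher, V: Stable nonconvex-nonconcave training via linear interpolation. arXiv:2310.13459
11. Kreiss, H-O, Wu, L: On the stability definition of difference approximations for the initial boundary value problem. Appl. Numer. Math. **12**, 213-227 (1993)
12. Tadmor, E: Runge-Kutta methods are stable. arXiv:2312.15546
13. Ranocha, H: On strong stability of explicit Runge-Kutta methods for nonlinear semibounded operators. IMA J. Numer. Anal. **41**, 654-682 (2021)
14. Ranocha, H, Ketcheson, DI: Energy stability of explicit Runge-Kutta methods for nonautonomous or nonlinear problems. SIAM J. Numer. Anal. **58**, 3382-3405 (2020)
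15. Zames, G, Falb, PL: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control **6**, 89-108 (1968)
16. Willems, JC, Brockett, RW: Some new rearrangement inequalities having application in stability analysis. IEEE Trans. Autom. Control **13**, 539-549 (1968)
17. Nevanlinna, O, Odeh, F: Multiplier techniques for linear multistep methods. Numer. Funct. Anal. Optim. **3**, 377-423 (1981)
18. Lessard, L, Recht, B, Packard, A: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57-95 (2016)
19. Burachik, RS, Sagastizábal, CA, Svaiter, BF: ε-Enlargements of maximal monotone operators: theory and applications. In: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, pp. 25-43. Kluwer, Dordrecht (1999)
20. Monteiro, RDC, Svaiter, BF: On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. SIAM J. Optim. **20**, 2755-2787 (2010)
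21. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
22. Shu, C-W, Osher, S: Efficient implementation of essentially non-oscillatory shock-capturing schemes. J. Comput. Phys. **77**, 439-471 (1988)
23. Dahlquist, G, Jeltsch, R: Reducibility and contractivity of Runge-Kutta methods revisited. BIT Numer. Math. **46**, 567-587 (2006)
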